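# Learning Latent Graphical Models on Random Regular Graphs at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning latent graphical models (GM) on random regular graphs have required that almost all nodes be visible, or that the model have correlation decay. We remove both requirements for binary GMs of degree at least four. The couplings may have any signs and any bounded strength, so the spin-glass phase is included. Suppose an arbitrarily small constant fraction of the nodes, chosen at random, is visible. Then a constant number of samples and linear time suffice to learn almost all parameters, and quasi-polynomial time suffices to learn every parameter. If the graph is unknown, we recover it in quasi-polynomial time up to polylogarithmically many nodes. The key is a structural theorem: conditioning on polylogarithmically many random spins makes the Bethe approximation valid around *every* node, and restores correlation decay for *every* pair.

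## 1 Introduction

A fully visible binary GM of bounded degree can be learned efficiently at any temperature [4]. The reason is that a node is separated from the rest of the graph by its neighbors. With latent variables, the separating nodes may be unobserved.

The method of moments handles a latent node that is a *bottleneck*, meaning that three visible nodes are independent given it [2, 6]. Park, Yang and Shin [16] proposed creating bottlenecks by conditioning on a few visible nodes. On random $d$-regular graphs with $d\ge5$, their scheme succeeds when the latent fraction is below a small constant $c(d)$ [16, Lemma 9]. It conditions on visible separators, which a typical node lacks when most nodes are latent.

**Contribution.** We ask whether conditioning can create bottlenecks when it separates nothing. We show that it can, and that the conditioned nodes may be chosen at random. For an $n$-node random regular graph at any temperature, we prove the following.

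- After conditioning on $\mathrm{poly}(t)$ spins, the law near a given node is $1/t$-close to a GM on its neighborhood, except with probability $e^{-t}$ over the graph (Theorem 2).
- Any constant visible fraction suffices for parameter learning. Even $n^{1-c}$ visible nodes determine every parameter to accuracy $n^{-c}$ from $n^2$ samples. This takes polynomial time if visible spins can be clamped (Theorem 5 and Corollary 6).
- An unknown graph can be recovered, apart from polylogarithmically many nodes (Theorem 7).

Our visible set is random and our parameters are fixed independently of the graph. The result of [16] needs neither assumption, so ours does not contain it.

**Related works.** Anandkumar and Valluvan [3] learn latent GMs on locally tree-like graphs under the high-temperature condition $d\tanh\beta_{\max}<1$. Bresler, Koehler and Moitra [5] learn the visible law of ferromagnetic restricted Boltzmann machines. They also show that with arbitrary signs the worst case is as hard as sparse parity with noise.

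That random conditioning decorrelates most pairs is the pinning lemma [13, 17]. Coja-Oghlan and Perkins [7, 8] used it to decompose Gibbs measures on random graphs into Bethe states at all temperatures. Their results are the closest to Theorem 2. They control the *average* node and pair, for neighborhoods of fixed radius. To learn every parameter we need growing radii and a failure probability below $1/n$ per node. Theorem 2 provides both, with an exponential tail.

Two devices in its proof are borrowed: fixing a small core to make a distribution spread [1, 11], and planting a spread set in a random one [15]. Our local computations adapt three-view decomposition [2], exclusive views [6] and tree metrics [3, 10].

## 2 Preliminaries

### 2.1 Graphical Model and Parameter Learning

Fix $d\ge4$ and $0<\beta_{\min}\le\beta_{\max}$. The constants $c,C,C_i$ depend only on these numbers unless stated otherwise. We write $\|\cdot\|$ for total variation distance, and "a.a.s." for probability $1-o(1)$ as $n\to\infty$.

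**Assumption 1.** Let $V=[n]$. For all nodes and unordered pairs, fix arbitrary numbers with $|\gamma_v|\le\beta_{\max}$ and $\beta_{\min}\le|\beta_{uv}|\le\beta_{\max}$. Then draw a uniform simple $d$-regular graph $G=(V,E)$. Independently, put each node in the visible set $O$ with probability $\varepsilon$.

The GM is
$$\mu(x)\propto\exp\Big(\sum_{uv\in E}\beta_{uv}x_ux_v+\sum_{v\in V}\gamma_vx_v\Big),\qquad x\in\{\pm1\}^V,$$
and a sample is an independent copy of $x_O$.

Latent spins can only be learned up to relabeling. Given signs $\sigma\in\{\pm1\}^V$ with $\sigma=1$ on $O$, a node $v$ is *$\delta$-correct* if its estimates satisfy
$$|\hat\gamma_v-\sigma_v\gamma_v|\le\delta,\qquad|\hat\beta_{vu}-\sigma_v\sigma_u\beta_{vu}|\le\delta\quad\text{for all neighbors }u.$$

### 2.2 Local Models

Let $B_r(v,v')$ be the set of nodes within distance $r$ of $v$ or $v'$, and let $B_r(v)=B_r(v,v)$. Let $\mathcal E$ be the event that every $B_r(v)$ with $r=\lfloor\frac15\log_{d-1}n\rfloor$ induces a graph with at most one cycle. It holds a.a.s. [12, Lemma 2.1].

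**Definition 1 (Local model).** A local model on $B\subset V$ is a GM on the induced graph $G[B]$ with the true parameters, except that each edge from $u\in B$ to $V\setminus B$ may shift $\gamma_u$ by at most $\beta_{\max}$.

Call a law *tame* if each spin, given all the others, takes either value with probability at least $p=(1+e^{2(d+1)\beta_{\max}})^{-1}$. The law $\mu$ and all local models are tame. Conditioning and marginalizing preserve tameness of the remaining spins. Put $\theta=1-p^3$.

**Lemma 1.** *Consider a tame GM whose components each have at most one cycle. Then $|\mathrm{corr}(x_u,x_a)|\le\theta^{\mathrm{dist}(u,a)}$. Changing $\gamma_u$ changes the law of $x_A$ by at most $|A|\theta^{\mathrm{dist}(u,A)}$.*

The proof is in Appendix A.

## 3 Conditioning on Random Nodes

### 3.1 Key Ideas

**Definition 2 ($K$-pinning).** Draw $k$ uniformly from $[K]$, and draw $K+k$ independent uniform directed edges of $G$. The set $U$ consists of the tails of the first $K$ edges and both ends of the last $k$.

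Given $t$, put $R=\lceil C_1\log t\rceil$ and $A=B_{\log t}(v,v')$. For $X\subset V$ define
$$\Delta(v,v';X)=\mathbb E_{U,\,x\sim\mu}\ \min_\tau\big\|\mu(x_A\mid x_{X\cup U})-\tau(x_A)\big\|,$$
where $\tau$ ranges over the local models on $B_R(v,v')$. The extra set $X$ is used only in Section 4.3.

**Theorem 2.** *There are constants $C_1,C_2,t_0\ge2$ with the following property. Suppose $t\ge t_0$ and $t^{C_2}\le K\le n^{1/4}$. For any fixed $v,v'$ and $X$ with $|X|\le n^{1/4}$,*
$$\mathbb P\big(\mathcal E,\ X\cap B_R(v,v')=\emptyset,\ \Delta(v,v';X)>1/t\big)\le e^{-t}.$$

The proof is in Appendix C. For $t\ge3\log n$, a union bound and Lemma 1 show that a.a.s.
$$\mathbb E_{U,x}\big|\mathrm{Cov}(x_a,x_b\mid x_U)\big|\le\theta^{\mathrm{dist}(a,b)}+O(1/t)\qquad\text{for all }a,b\in V.$$

The ball $B_R$ is attached to the rest of the graph at random places. We show that, after conditioning, all but $O(t)$ of these attachments act as independent fields. The exceptions may be arbitrarily dependent. However, Lemma 1 bounds their total influence by $O(t|A|\theta^{R-\log t})$, which is small at any temperature.

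### 3.2 Exceptional Attachments

We formalize this idea without reference to a graph.

Let $\mathcal W$ be a set of $N$ *sites*. Let $\nu$ be the law of a vector $(y_w)_{w\in\mathcal W}$ with entries in a four-element set. For each site, fix a reference law with $\pi(y|w)\ge\kappa>0$.

An *observation* is a pair $(w,y)$. A *null observation* has $w$ uniform and $y\sim\pi(\cdot|w)$. For a list $Z$ of observations, let $\nu(Z)$ be the probability that $y_w=y$ for every $(w,y)\in Z$. Define
$$\Lambda(Z)=\frac{\nu(Z)}{\prod_{(w,y)\in Z}\pi(y|w)},\qquad\iota(Z)=\mathbb E_D\Big|\frac{\Lambda(Z,D)}{\Lambda(Z)}-1\Big|,$$
where $D$ consists of $L$ independent null observations. Thus $\iota(Z)/2$ is the distance between the law of $D$ and that of $L$ observations, at uniform sites, of one sample from $\nu(\cdot|Z)$.

For each $W=(w_1,\dots,w_m)\in\mathcal W^m$, let $\tau_W$ be a strictly positive law of $(\xi,y_1,\dots,y_m)$, where $\xi$ takes finitely many values. Put
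$$Z=((w_i,y_i))_{i\le m},\qquad\mu_W\propto\tau_W\cdot\Lambda(Z).$$

**Proposition 3.** *Let $W$ be random and $\lambda\ge1$. Suppose that, for all $J\subset[m]$ and all values of the variables,*
$$\mathbb P(W_J=w_J)\le(\lambda/N)^{|J|},\qquad\|\tau_W(\xi|y_J)-\tau_W(\xi)\|\le\omega|J|.$$
*If $0<\eta<1$ and $L\ge16m^2\lambda/(\kappa\eta^2)$, then for every $\ell\ge1$,*
$$\mathbb P\Big(\|\mu_W(\xi)-\tau_W(\xi)\|>5\,\mathbb E_{\mu_W}\iota(Z)+6\eta+\omega\ell\Big)\le2^{-\ell}.$$

The proof is in Appendix B. The law $\nu$ is arbitrary, and $L$ is only polynomial in $m$.

## 4 Learning by Conditioning

### 4.1 Recoverable Local Structures

Take $t$ and $R$ as in Theorem 2, and an integer $r$ with $2\le r\le\log t-2$. An edge is *short* if it lies on a cycle of length at most $2R+1$. A *leg* from $u$ is a path from $u$ to a visible node that has between $1$ and $r$ edges, none short. A node $v$ is *covered* if, for every $u\in B_2(v)$, every non-short edge at $u$ begins a leg from $u$.

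We fix these legs once. Each latent node $u$ is assigned two legs with different first edges. Let $\sigma_u$ be the sign of the product of the couplings along the first one, and put $\sigma_u=1$ if $u$ is visible or lacks these legs. These signs do not depend on the conditioned values, which keeps the labels consistent.

**Lemma 4.** *Fix $G\in\mathcal E$. A node $v$ is covered except with probability $C\exp(-\varepsilon3^{r-2})$. For covered $v$, there is a procedure $\mathtt{LocalSolver}$ that reads $O(1)$ moments of visible spins in $B_{r+2}(v)$ and has the following property. If the moments are within $C^{-r}\delta$ of those of some local model on $B_R(v)$, where $\delta<1$, then its output makes $v$ $\delta$-correct.*

The proof is in Appendix D.

### 4.2 Algorithm Design

> **Algorithm 1: Learning by Random Conditioning**
>
> 1. **Input:** $G$, $O$, samples, and integers $r,t,K$.
> 2. Repeat for $t$ independent rounds:
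>    - Draw $U$ as in Definition 2, using only edges with both ends visible.
>    - Draw a reference sample. Among $Ct^28^K$ fresh samples, keep those that agree with it on $U$.
>    - Run $\mathtt{LocalSolver}$ at every covered node, using the moments of the kept samples.
> 3. **Return** the median over the rounds of each estimate.

We say that *clamping* is available if we can sample from $\mu(x_O|x_U)$ for a chosen $U\subset O$ and chosen values $x_U$.

**Theorem 5.** *Let $\varepsilon,\delta,\zeta\in(0,\frac12)$, and suppose*
$$M:=\Big(\frac{\log(1/\zeta)}{\varepsilon\delta}\Big)^C\le n^{1/8}.$$
*With suitable $r,t,K$, Algorithm 1 uses at most $2^M$ samples and $n2^M$ arithmetic operations. There is an event $\mathcal G$ of probability $1-o(1)$ such that, for every $v$,*
$$\mathbb P(\mathcal G,\ v\text{ is not }\delta\text{-correct})\le\zeta.$$
*The same guarantee is achievable in $nM$ operations with clamping. It is also achievable from $n^2$ ordinary samples with unrestricted computation.*

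The proof is in Appendix E. Taking $\zeta=\delta^2$ with Markov's inequality, or $\zeta=n^{-2}$ with a union bound, gives the following.

**Corollary 6.**

1. *For fixed $\varepsilon,\delta$, all but $\delta n$ nodes are $\delta$-correct with probability at least $1-\delta-o(1)$, using $O(1)$ samples and $O(n)$ time.*
2. *For $\varepsilon,\delta\ge1/\mathrm{polylog}\,n$, a.a.s. every node is $\delta$-correct, using $\exp(\mathrm{polylog}\,n)$ samples and time.*
3. *For $\varepsilon=\delta=n^{-c}$, a.a.s. every node can be made $\delta$-correct from $n^2$ samples, or in polynomial time with clamping.*

### 4.3 Unknown Graphs

**Theorem 7.** *Fix $\varepsilon>0$. There is an algorithm that is not given $G$, uses $\exp(\mathrm{polylog}\,n)$ samples and time, and outputs a graph $\hat G$ in which some nodes carry labels from $O$. A.a.s., after deleting $\mathrm{polylog}\,n$ nodes from each of $G$ and $\hat G$, the two graphs are isomorphic by a map that preserves the visible labels.*

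The proof is in Appendix F. The deleted nodes of $G$ are those near cycles of length $O(\log\log n)$.

## 5 Examples

**Ferromagnet.** With equal positive couplings, zero field and low temperature, the local law is a mixture of a plus phase and a minus phase [14]. The branches at $v$ stay dependent given $x_v$, since each carries information about the phase. Conditioning on distant visible spins reveals the phase.

**Spin glass.** Independent couplings $\pm\beta$, with or without bounded random fields, satisfy Assumption 1 after conditioning on their values. Our results therefore hold for every $\beta>0$. They need no information about the number or organization of the pure states.

**Degree three.** For fixed $\varepsilon<1$, a random cubic graph contains a latent triangle with probability bounded away from zero. Its three fields and six incident couplings affect the rest of the model through a function of three spins, defined up to scale. Nine parameters cannot be recovered from seven numbers in general. Thus $d\ge4$ is needed to learn every parameter.

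## 6 Conclusion

Random conditioning can replace both visible separators and correlation decay when learning latent GMs on random regular graphs. We have not obtained polynomial time for *all* parameters from ordinary samples. Recovering an unknown graph near its short cycles, and allowing parameters chosen after the graph, also remain open.

## A Proof of Lemma 1

We may assume that $u\ne a$ lie in one component. Repeatedly sum out a node of degree one other than $u,a$. Each step changes only a field and preserves tameness.

In the remaining component, a breadth-first tree rooted at $u$ has at most three non-root leaves: $a$ and the ends of the omitted edge, if there is one. Hence every sphere around $u$ has at most three nodes. The spins on successive spheres form a Markov chain with all transition probabilities at least $p^3$. Each step contracts total variation by a factor $\theta$, so
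$$|\mathbb P(x_a=1|x_u=1)-\mathbb P(x_a=1|x_u=-1)|\le\theta^{\mathrm{dist}(u,a)}.\tag{1}$$
The squared correlation is the product of the left side and its counterpart with $u,a$ exchanged. This proves the first claim.

Inequality (1) persists after conditioning on other spins. Coupling the spins of $A$ one at a time, the two laws of $x_A$ given $x_u=\pm1$ are within $|A|\theta^{\mathrm{dist}(u,A)}$. Changing $\gamma_u$ only changes their mixing weights. ∎

## B Proof of Proposition 3

**Step 1: spread lists can be hidden.** Put $b=8\lambda/\kappa$. Call a random list $Z^*$ of $m'\le m$ observations *spread* if, for every set $I$ of coordinates, its marginal on $I$ has density at most $b^{|I|}$ relative to independent null observations. Let $D'$ consist of $L-m'$ further independent null observations. We claim that every symmetric function $h$ with values in $[0,1]$ satisfies
$$|\mathbb Eh(Z^*,D')-\mathbb Eh(D)|\le\eta.\tag{2}$$

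Take $m'$ disjoint groups of $q=\lfloor L/m\rfloor$ positions. Place $Z_i^*$ at a uniform position in group $i$, and fill the remaining positions with null observations. The likelihood ratio relative to $D$ is an average over placements. Two placements that agree exactly on $I$ contribute to its second moment the mean square of the marginal density on $I$, which is at most $b^{|I|}$. The second moment is therefore at most $(1+b/q)^m\le e^{\eta^2}$. Cauchy–Schwarz gives (2).

**Step 2: choosing a core.** When $\mu_W(y_J)>0$, define
$$\Psi(W,y_J)=\|\mu_W(\xi|y_J)-\tau_W(\xi)\|-5\,\mathbb E_{\mu_W}[\iota(Z)|y_J].$$
Let $\mathcal B(J,w_J,y_J)$ be the set of $W$ with $W_J=w_J$, $\mu_W(y_J)>0$ and $\Psi(W,y_J)>6\eta+\omega\ell$.

Suppose for contradiction that $\mathbb P(\mathcal B(\emptyset))>2^{-\ell}$. Choose $(J,w_J,y_J)$ to maximize
$$\mathbb P(\mathcal B(J,w_J,y_J))\,(N/2\lambda)^{|J|},$$
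and call the resulting set $\mathcal B$. The maximum exceeds $2^{-\ell}$ and is at most $2^{-|J|}$, so $|J|<\ell$.

Let $I$ be disjoint from $J$. By convexity, $\Psi(W,y_J)$ is at most the conditional average of $\Psi(W,y_{J\cup I})$. So each $W\in\mathcal B$ with $W_I=w_I$ lies in one of the $4^{|I|}$ sets $\mathcal B(J\cup I,w_{J\cup I},y_{J\cup I})$ that extend $y_J$. Maximality gives
$$\mathbb P(W_I=w_I\mid\mathcal B)\le(8\lambda/N)^{|I|}.\tag{3}$$

From now on, draw $W$ conditionally on $\mathcal B$. Let $Z_\mu$ and $Z_\tau$ be the observations outside $J$, with values drawn from $\mu_W(\cdot|y_J)$ and $\tau_W(\cdot|y_J)$ respectively. Both lists are spread, by (3) and $\pi\ge\kappa$. Write $z_J$ for the fixed observations, and set
$$\Lambda_0(\cdot)=\Lambda(z_J,\cdot),\qquad\bar\iota=\mathbb E\,\iota(z_J,Z_\mu).$$

**Step 3: $\Lambda_0$ is nearly constant.** Let $\rho(a,a')=|a-a'|/\max(a,a')$, with $\rho(0,0)=0$. For positive arguments it equals $1-e^{-|\log(a/a')|}$, so it is a metric on $[0,\infty)$ bounded by one. Also $\rho(a,a')\le|a'/a-1|$.

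For any spread $Z^*$ of length $m-|J|$ independent of $Z_\mu$, inequality (2) gives
$$\mathbb E\rho\big(\Lambda_0(Z_\mu),\Lambda_0(Z_\mu,Z^*,D')\big)\le\bar\iota+\eta.\tag{4}$$
First let $Z^*$ be an independent copy of $Z_\mu$. Symmetry and the triangle inequality give $\mathbb E\rho(\Lambda_0(Z_\mu),\Lambda_0(Z^*))\le2\bar\iota+2\eta$. Hence some constant $g>0$ satisfies
$$\mathbb E\rho(\Lambda_0(Z_\mu),g)\le2\bar\iota+2\eta.\tag{5}$$

Next let $Z^*$ be an independent copy of $Z_\tau$. Combine (4) and (5), then use (2) to replace $(Z_\mu,D')$ by $D$. This gives
$$\mathbb E\rho(\Lambda_0(Z_\tau,D),g)\le3\bar\iota+4\eta.$$
The definition of $\Lambda$ implies $\mathbb E_D\Lambda_0(z,D)=\Lambda_0(z)$ for every list $z$. The function $(1-a/g)_+$ is convex in $a$ and at most $\rho(a,g)$. By Jensen's inequality,
$$\mathbb E\,(1-\Lambda_0(Z_\tau)/g)_+\le3\bar\iota+4\eta.\tag{6}$$

**Step 4: conclusion.** Let $a_W$ be the expectation in (6) conditional on $W$, and let $H_W=\mathbb E[\Lambda_0(Z_\tau)|W]$. Then $H_W\ge g(1-a_W)$. The density of $\mu_W(\cdot|y_J)$ relative to $\tau_W(\cdot|y_J)$ is $\Lambda_0/H_W$. Therefore
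$$\|\mu_W(\cdot|y_J)-\tau_W(\cdot|y_J)\|=\mathbb E\Big[\Big(1-\frac{H_W}{\Lambda_0(Z_\mu)}\Big)_+\Big|W\Big]\le a_W+\mathbb E\big[\rho(\Lambda_0(Z_\mu),g)\big|W\big].$$
By (5) and (6), the right side has mean at most $5\bar\iota+6\eta$. The hypothesis on $\tau_W$ now gives $\mathbb E\Psi(W,y_J)\le6\eta+\omega\ell$. This contradicts the definition of $\mathcal B$. ∎

## C Proof of Theorem 2

Write $B=B_R(v,v')$ and set
$$\ell=5t,\quad\eta=\frac1{100t},\quad\lambda=e^{12\beta_{\max}},\quad\kappa=p^2,\quad\omega=2d^{1+\log t}\,\theta^{R-\log t}.$$
Choose $C_1$ so that $\omega\ell\le\eta$. At most $m_0=2d^{R+1}$ edges leave $B$. Below we will have $m\le d(m_0+1)$ and $L=\lceil16m^2\lambda/(\kappa\eta^2)\rceil$, both polynomial in $t$.

We take $C_2$ and then $t_0$ large. In particular $m_0+1,m,L\le K$ and $3R+1\le\frac15\log_{d-1}n$. On $\mathcal E$, each component of $G[B]$ then has at most one cycle.

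**Step 1: detaching the ball.** Generate $G$ as a uniform pairing of $dn$ half-edges. The pairing is simple with probability bounded away from zero, and given simplicity $G$ is uniform [18].

The $K$ tails $u=(u_1,\dots,u_K)$ in Definition 2 are uniform nodes, independent of $G$. Call them *separated* if they are distinct, pairwise nonadjacent, and at distance at least two from $B$. For every $G$, this fails with probability $O(K^2/n)\le1/(3t)$.

Fix $u$. Let $S=B\cup\{u_1,\dots,u_j\}$, where $j\in\{m_0,m_0+1\}$ makes $|S|$ even. Condition on $B$ and on the set $T$ of pairs inside $S$. We need only consider outcomes compatible with simplicity, $\mathcal E$, separation and $X\cap B=\emptyset$. The rest of the pairing is uniform, subject to matching the unpaired half-edges of $S$, called *stubs*, to the outside.

Group the stubs into $m$ ordered pairs so that every stub of $B$ is grouped with a stub of some $u_i$. Take a uniform pairing $G'$ of the half-edges outside $S$. Let $\mathcal W$ be its set of $N=d(n-|S|)$ directed edges. Call $W\in\mathcal W^m$ *valid* if its underlying edges are distinct. At least half of all $W$ are valid.

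For valid $W$, cut each $w_i$ and join its two ends, in order, to the $i$th pair of stubs. This is a bijection from the choices of $G'$ and valid $W$ to the completions of $T$. We may therefore fix $G'$ and take $W$ uniform among valid tuples.

Let $y_w$ be the pair of spins at the ends of $w$. For every $W$, valid or not, define
$$\mu_W(x)\propto\mu_T(x_S)\,\mu_{G'}(x_{V\setminus S})\prod_{i=1}^mf_i(w_i,y_{w_i},x_S).\tag{7}$$
Here $\mu_T$ and $\mu_{G'}$ are the GMs on the two parts, with coupling zero on loops. The factor $f_i$ inserts the weights of the two new edges and divides by that of $w_i$. For valid $W$, (7) is the GM on $G$. Since $|\log f_i|\le3\beta_{\max}$, changing one coordinate of $W$ changes each $\mu_W(x)$ by a factor of at most $\lambda$.

**Step 2: the bad set.** Under a law $P_0$, draw $W$ uniformly from $\mathcal W^m$ and then $x\sim\mu_W$. Independently, draw $k$ uniformly from $[K]$ and uniform sites $e_1,e_2,\dots$. Put
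$$X'=X\cup\{u_1,\dots,u_K\},\qquad o_i=(e_i,y_{e_i}),\qquad s=(x_{X'},k,o_1,\dots,o_k),$$
and
$$\Delta'(W)=\mathbb E_{P_0}\big[\min_\tau\|\mu_W(x_A|s)-\tau(x_A)\|\ \big|\ W\big].$$
Let $\mathcal B$ be the set of valid $W$ that give a simple graph and have $\Delta'(W)>1/(4t)$. We claim that
$$P_0(\mathcal B)<e^{-2t}.\tag{8}$$

Suppose not, and let $P=P_0(\cdot\mid W\in\mathcal B)$. For each $s$, we define the objects of Section 3.2 as follows.

- Let $\nu$ be the law of $(y_w)$ under $\mu_{G'}$, conditioned on the outside spins revealed by $s$.
- Let $\pi(\cdot|w)=P(y_w=\cdot\mid s)$. If $w$ is a loop or touches a revealed node, use the uniform law instead. Tameness gives $\pi\ge\kappa$. As $\mathcal B$ is nonempty, $G'$ has at most $m$ loops, so the exceptions form an $O(n^{-3/4})$ fraction of the sites.
- Let $\tau_W(x_B,y)\propto\mu_T(x_S)\prod_if_i(w_i,y_i,x_S)\,\pi(y_i|w_i)$, with the spins on $S\setminus B$ fixed by $s$. Put $\xi=x_A$.

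By (7), the law of $(x_B,y_{w_1},\dots,y_{w_m})$ under $\mu_W(\cdot|s)$ is proportional to $\tau_W\Lambda(Z)$.

Each $f_i$ involves at most one spin of $B$. Summing out $y_i$, or fixing it, shifts the field of that spin by at most $\beta_{\max}$. Hence $\tau_W(x_B)$ is a local model. Conditioning on $y_J$ changes at most $|J|$ of its fields, all at distance $R$ from $\{v,v'\}$. Lemma 1 gives the required bound $\omega|J|$.

Finally, changing one coordinate of $W$ changes $P_0(W|s)$ by a factor of at most $\lambda$. Thus $P_0(W_J=w_J|s)\le(\lambda/N)^{|J|}$.

Apply Proposition 3 under $P_0(\cdot|s)$ for each $s$. The exceptional event has $P_0$-probability at most $2^{-\ell}$, so its $P$-probability is at most $2^{-\ell}e^{2t}\le\eta$. Consequently
$$\mathbb E_P\Delta'(W)\le5\,\mathbb E_P\,\iota(Z)+8\eta.\tag{9}$$

**Step 3: bounding $\iota$.** All entropies below are under $P$. Any two laws $\mu_W$ have ratio at most $\lambda^m$, so
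$$I(Z;x)\le I(W;x)+m\log4\le m\log(4\lambda).$$
Let $h_i=H(y_{e_{i+1}}\mid e_{i+1},x_{X'},o_1,\dots,o_i)$. By exchangeability this sequence is nonincreasing, and it lies in $[0,\log4]$.

For fixed $k$, compare the law of $(o_{k+1},\dots,o_{k+L})$ given $(s,Z)$ with the $L$-fold product of the law of $o_{k+1}$ given $s$. Their expected relative entropy is
$$\sum_{i=0}^{L-1}(h_k-h_{k+i})+I(Z;o_{k+1},\dots,o_{k+L}\mid x_{X'},o_1,\dots,o_k).$$
Sum over $k\in[K]$. The first terms telescope to at most $L^2\log4$. By the chain rule, the second terms total at most $L\,I(Z;x)$.

Given $(s,Z)$, the vector $(y_w)$ has law $\nu(\cdot|Z)$, by (7). Pinsker's inequality and the bound on exceptional sites now give
$$\mathbb E_P\,\iota(Z)\le CL/\sqrt K+CLn^{-3/4}\le\eta.$$
So (9) is at most $13\eta<1/(4t)$. This contradicts the definition of $\mathcal B$ and proves (8).

**Step 4: returning to $G$.** A uniform directed edge of $G$ and one of $G'$ can be coupled to agree except with probability $(d|S|+2m)/(dn)$. Let $\Delta(G,u)$ denote $\Delta$ with the tails fixed. Then $\Delta(G,u)\le\Delta'(W)+O(K^2/n)$.

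By (8), the event that $\mathcal E$ holds, $X\cap B=\emptyset$, $u$ is separated and $\Delta(G,u)>1/(3t)$ has probability at most $Ce^{-2t}$. If $G$ belongs to the event in the theorem, this event has conditional probability at least $1/(3t)$ over $u$. Markov's inequality gives the bound $3Cte^{-2t}\le e^{-t}$. ∎

## D Proof of Lemma 4

**Coverage.** On $\mathcal E$, at most one cycle of length at most $2R+1$ meets $B_R(v)$. Every node therefore has at least $d-2\ge2$ non-short edges. Every non-short edge of $G[B_R(v)]$ is a bridge of that graph.

Fix $u\in B_2(v)$ and a non-short first edge. The paths of at most $r$ non-short edges that start this way form a tree. It meets the short cycle in at most one node, since otherwise $B_{2R}(v)$ would contain two cycles. So it has at least $3^{r-2}$ nodes at depth $r$. A union bound over the $O(1)$ first edges gives the coverage estimate.

Now work in a local model on $B_R(v)$, initially with exact moments.

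**Legs.** Across a bridge $uu'$, the mean of $x_{u'}$ given all spins on the side of $u$ is $\tanh(h+\beta_{uu'}x_u)$, with $h$ bounded. This is affine in $x_u$. Its slope has the sign of $\beta_{uu'}$ and magnitude at least $c$. Slopes multiply along a leg. So for a leg from $u$ to $a$, the slope $q_a$ of $\mathbb E[x_a|x_u]$ satisfies $c^r\le|q_a|\le1$.

**Three views.** Let $u\in B_1(v)$ be latent, and let its two assigned legs end at $a$ and $b$. Put $Q=\sum\beta_{uu'}x_{u'}$, summed over its other $d-2$ neighbors. Summing out the two branches that contain the legs shows that $\mathbb E[x_u|Q]=\tanh(h+Q)$, with $h$ bounded. Hence
$$\mathrm{Cov}(x_u,Q)\ge c\,\mathrm{Var}\,Q\ge c'.$$
Some such neighbor $u'$ therefore has $|\mathrm{Cov}(x_u,x_{u'})|\ge c''$.

From each of these neighbors take a leg that does not start toward $u$. Among their ends, choose $f$ to maximize $|\mathrm{Cov}(x_b,x_f)|$. The maximum is at least $c^{2r+1}$. The spins $x_a,x_b,x_f$ are independent given $x_u$.

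Write $m_u=\mathbb Ex_u$. Let $S_{ab}$ and $S_{abf}$ denote central mixed moments, and let $q_f$ be the slope of $\mathbb E[x_f|x_u]$. Then
$$S_{ab}=q_aq_b(1-m_u^2),\qquad S_{abf}=-2m_u(1-m_u^2)q_aq_bq_f,$$
and similarly for the other pairs. It follows that
$$q_am_u=-\frac{S_{abf}}{2S_{bf}},\qquad q_a^2=\frac{S_{ab}S_{af}}{S_{bf}}+(q_am_u)^2,\qquad q_b=q_a\frac{S_{bf}}{S_{af}}.$$
Choosing the positive square root amounts to replacing $x_u$ by $\sigma_ux_u$, which we do. For $z\in\{a,b\}$, the visible *surrogate*
$$m_u+(x_z-\mathbb Ex_z)/q_z$$
has conditional mean $x_u$. A visible node is its own surrogate.

**Parameters.** Partition the neighbors of $v$ into blocks. Those joined to $v$ by short edges form one block, and the others are singletons. The blocks are independent given $x_v$.

Fix a block $F$. For each latent node in $F\cup\{v\}$, use an assigned leg whose first edge does not join $v$ to $F$. The branches beyond these first edges are disjoint and avoid $F\cup\{v\}$. So each product of surrogates has the same mean as the corresponding product of spins.

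These moments give the law of $x_{F\cup\{v\}}$, and hence the joint law of $v$ and all its neighbors. Half the conditional log-odds of $x_v$ equals $\gamma_v+\sum_u\beta_{vu}x_u$, which yields the relabeled parameters.

The procedure has $O(1)$ steps. Every divisor, radicand and argument of a logarithm has magnitude at least $C^{-r}$. This remains true when $f$ is chosen from sufficiently accurate estimated moments. After enlarging $C$, input error $C^{-r}\delta$ therefore gives output error at most $\delta$. ∎

## E Proof of Theorem 5

Choose
$$r=2+\Big\lceil\log_3\frac{C\log(1/\zeta)}{\varepsilon}\Big\rceil,\qquad t=\Big\lceil\Big(\frac{\log(1/\zeta)}{\varepsilon\delta}\Big)^{C_3}\Big\rceil,\qquad K=\lceil t^{C_2}\rceil.$$
Then a node is uncovered with probability at most $\zeta/2$. For large $C_3$, we have $t\ge t_0$ and $r+2\le\log t$, and moment error $201/t$ suffices in Lemma 4.

**Visible edges look uniform.** Fix $G$, and draw in advance the $j=2tK$ directed edges that the algorithm may use. Consider a prescribed sequence of $j$ edges with disjoint ends. Given that these ends are visible, the expected number of visible directed edges is at most $\varepsilon^2dn+4dj$. By Jensen's inequality, the probability of the sequence, averaged over $O$, is at least
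$$\varepsilon^{2j}(\varepsilon^2dn+4dj)^{-j}=(dn)^{-j}\big(1+4j/(\varepsilon^2n)\big)^{-j}.$$
So the edges can be coupled with independent uniform edges, with failure probability $O(j^2/(\varepsilon^2n))=o(1)$. Let $\mathcal G$ be the event that $\mathcal E$ holds and this coupling succeeds.

**Approximation error.** By Theorem 2, on $\mathcal E$ we have $\Delta(v,v;\emptyset)\le1/t$ except with probability $e^{-t}$. Fix such a $G$ and use the uniform edges. In each round, with probability at least $0.99$, the conditional law on $B_{r+2}(v)$ is within $100/t$ of the marginal of a local model. These events are independent across rounds.

**Sampling error.** Since $|U|\le3K$, the reference sample has $\mu(x_U)\ge8^{-K}/100$ with probability at least $0.99$. So in each round, with probability at least $0.98$, the $O(1)$ moments needed at $v$ are estimated within $1/t$. Given $G$ and $O$, these events are independent across rounds.

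By Hoeffding's inequality, each kind of failure affects at most $t/5$ rounds, except with probability $e^{-ct}$. Otherwise, on $\mathcal G$, a majority of the rounds make a covered node $v$ $\delta$-correct, and so do the medians. The total failure probability is at most $\zeta/2+e^{-t}+2e^{-ct}\le\zeta$.

**Complexity.** Finding short edges and legs takes $nd^{O(R)}=n\,\mathrm{poly}(t)$ operations. The stated bounds follow when the exponent in $M$ is large enough. Clamping removes the factor $8^K$.

For the last claim we use minimum-distance estimation [9, Chapter 6]. Given a finite class $\mathcal C$ of laws and $O(a^{-2}\log(n|\mathcal C|))$ samples, it returns with probability $1-1/n$ a member within $3\,\mathrm{opt}+a$ of the sampled law. Here $\mathrm{opt}$ is the distance of the best member.

Let $\mathcal C$ consist of the visible laws of GMs on $G$ with parameters on a grid of mesh $c/(nt)$ in $[-\beta_{\max},\beta_{\max}]$. Then $O(t^2n\log n)\le n^2$ samples give $\hat\mu$ with $\|\hat\mu(x_O)-\mu(x_O)\|\le1/(1000t)$. Add this event to $\mathcal G$. For each $U\subset O$,
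$$\mathbb E_{x_U\sim\mu}\|\hat\mu(x_O|x_U)-\mu(x_O|x_U)\|\le1/(500t).$$
By Markov's inequality, the conditional moments of $\hat\mu$ satisfy the sampling guarantee above, and we use them instead. ∎

## F Proof of Theorem 7

By Lemma 1 and the slope bound in Appendix D, there are constants $0<\ell_0\le\ell_1$ with two properties. Local models whose components have at most one cycle satisfy $|\mathrm{corr}|\le e^{-\ell_0\mathrm{dist}}$. Local models on trees satisfy $|\mathrm{corr}|\ge e^{-\ell_1}$ on every edge. Put
$$r=\lceil2\log\log n\rceil,\quad\Gamma_0=3r\ell_1,\quad r_1=\lceil(3\Gamma_0+1)/\ell_0\rceil,\quad\Gamma=\ell_1r_1.$$
Choose an integer $t=\mathrm{polylog}\,n$ with $t\ge10\log n$, $\log t\ge r_1$ and $r_1e^\Gamma/t\to0$. Set
$$K=\lceil t^{C_2}\rceil,\quad t'=tK,\quad K'=\lceil(t')^{C_2}\rceil,\quad K_0=K'(t')^2.$$

Let $X$ consist of $k_0$ independent uniform nodes, where $k_0$ is uniform in $[K_0]$. Apply Theorem 2 with both $(t,K)$ and $(t',K')$, for all roots, and for the sets $X$ and $X\cup\{a,b\}$ with any $a,b$. By a union bound and Markov's inequality, a.a.s. $G\in\mathcal E$ and, with probability $1-1/n$ over $X$, none of the events bounded there occurs. Fix such a $G$.

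**Step 1: conditioning on nodes suffices.** Without $G$ we cannot draw random edges. We claim that, for all $a,b$ and an independent $K$-pinning $U$,
$$\mathbb E\|\mu(x_a,x_b|x_{X\cup U})-\mu(x_a,x_b|x_X)\|=O(1/t).\tag{10}$$

Generate $U$ from uniform directed edges $e_1,\dots,e_{2K}$. Fix $j<2K$, and put $e=e_{j+1}$ and $Y=(x_a,x_b,x_{e_1},\dots,x_{e_j})$. Let $U'$ be an independent $K'$-pinning. Adding $e_1,\dots,e_j$ to $U'$ changes its law by at most $2K/K'=O(1/t')$.

Except with probability $n^{-1+o(1)}$, the ball of Theorem 2 around the tail of $e$ is a tree and avoids $X\cup\{a,b\}$. Hence $\mu(x_e|x_X,Y,x_{U'})$ is on average within $O(1/t')$ of a law of the form
$$P(z,z')\propto\exp(\beta_ezz'+hz+h'z'),\qquad|h|,|h'|\le d\beta_{\max}.$$
A member of this family is a Lipschitz function of its two means, because its covariance matrix is uniformly positive definite. Let $\Phi_e$ be a member whose means are nearest to those of $\mu(x_e|x_X)$.

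The vector $(Y,x_{U'})$ has $O(K')$ spins. For an independent uniform node $u$, the chain rule, averaged over $k_0$, gives
$$\mathbb E\,I(x_u;Y,x_{U'}\mid x_X)=O(K'/K_0).$$
Each end of $e$ is such a node. By Pinsker's inequality, conditioning on $(Y,x_{U'})$ moves its mean by $O(1/t')$ on average. Averaging out $x_{U'}$, we obtain
$$\mathbb E\|\mu(x_e|x_X,Y)-\Phi_e\|=O(1/t').$$
Now sum over $j$. Given $x_X$, the law of $(x_a,x_b,x_{e_1},\dots,x_{e_{2K}})$ is on average within $O(K/t')$ of $\mu(x_a,x_b|x_X)\otimes\bigotimes_j\Phi_{e_j}$. This proves (10).

**Step 2: an averaged tree metric.** For a law $P$ of two spins, let $\phi(P)=\min\{\Gamma,-\log|\mathrm{corr}(P)|\}$, with value $\Gamma$ if the correlation is undefined. If $P$ is tame, then $|\phi(P)-\phi(P')|\le Ce^\Gamma\|P-P'\|$ for every $P'$. Define
$$\mathsf D(a,b)=\mathbb E\,\phi\big(\mu(x_a,x_b|x_{X\cup U})\big),\qquad\mathsf D(a,a)=0.$$
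Correlations multiply along paths in a tree GM. So Theorem 2 and the choice of $t$ give the following, uniformly.

- (i) Every pair satisfies $\mathsf D(a,b)\ge\min\{\Gamma,\ell_0\,\mathrm{dist}(a,b)\}-o(1)$.
- (ii) If $B_R(a)$ is a tree and $\mathrm{dist}(a,b)\le r_1$, then $\mathsf D(a,b)=\sum_e\mathsf D(e)+o(1)$, summed along the path. Each term lies in $[\ell_0,\ell_1]$ up to $o(1/r_1)$.

By (10), $\mathsf D(a,b)=\mathbb E\,\phi(\mu(x_a,x_b|x_X))+o(1)$. To estimate it, average over $\lceil\log^2n\rceil$ independent draws of $(X,x_X)$, with $X$ drawn from $O$. As in Appendix E, these nodes are jointly $o(1)$-close to uniform.

A.a.s. every drawn value $x_X$ has probability at least $2^{-K_0}/n$. So $\exp(\mathrm{polylog}\,n)$ samples estimate all the visible conditional pair laws within $1/t$. By Hoeffding's inequality, we obtain estimates $\hat{\mathsf D}=\mathsf D+o(1)$ for all visible pairs.

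**Step 3: reconstruction.** A *triple* consists of three visible nodes, with repetitions allowed, whose pairwise estimates are at most $\Gamma_0$. The *arm* of $a$ in $(a,b,f)$ is
$$\tfrac12\big(\hat{\mathsf D}(a,b)+\hat{\mathsf D}(a,f)-\hat{\mathsf D}(b,f)\big).$$
Two triples $Q,Q'$ are *compatible* if all estimates between them are at most $3\Gamma_0$. Their *separation* is then
$$\max_{a\in Q,\ a'\in Q'}\big[\hat{\mathsf D}(a,a')-\mathrm{arm}_Q(a)-\mathrm{arm}_{Q'}(a')\big].$$
In an exact tree metric, this is the distance between the two medians. The triangle inequality gives the upper bound. For equality, choose $a$ whose path to the second median passes through the first. Then choose $a'$ whose path to $a$ passes through the second median.

Construct $\hat G$ as follows.

1. Link compatible triples with separation below $\ell_0/2$. The connected components are the nodes of $\hat G$. The component of $(a,a,a)$ receives the label $a$.
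2. Let $\varrho(u,u')$ be the separation of any compatible pair of triples from components $u,u'$, or $\infty$ if there is none.
3. Join $u,u'$ if $\varrho(u,u')\le\ell_1+1$ and no third component $w$ has $\varrho(u,w)+\varrho(w,u')\le\varrho(u,u')+\ell_0$.

Call a node *clean* if its ball of radius $10R$ is a tree. A given node fails to be clean with probability $O(d^{20R+2}/n)$. So a.a.s. only $\mathrm{polylog}\,n$ nodes are not clean. Also, a.a.s. every node whose $r$-ball is a tree has a visible node at distance $r$ in each branch.

By (i), every estimate at most $3\Gamma_0$ concerns nodes within distance $r_1$. Hence the decisions about a clean node involve only nodes within distance $5r_1\le5R$ of it, where (ii) applies.

In that region every node is the median of a triple, and all arms are at most $\Gamma_0+o(1)$. Triples whose medians are within weighted distance $\ell_1+2$ are therefore compatible. Distinct medians have separation at least $\ell_0-o(1)$. So the components correspond exactly to nodes.

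If two such nodes are adjacent, a detour through any third node adds at least $2\ell_0-o(1)$, and they are joined. If they are nonadjacent and $\varrho\le\ell_1+1$, an intermediate node gives a detour adding $o(1)$, and they are not joined. Thus the graph induced on the clean nodes is recovered exactly.

Every remaining component consists of triples within distance $O(r_1)$ of a node that is not clean. There are only $\mathrm{polylog}\,n$ such triples. ∎
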